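# Volume Minimization under Arbitrary Outliers: Equivalence of Identifiability Conditions and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume minimization (VolMin) factors a data matrix by finding the smallest simplex around its columns. Fu, Huang, Yang, Ma and Sidiropoulos stated that the two standard sufficient conditions for its identifiability are equivalent. This paper corrects that theorem and extends it to data with arbitrary outliers. The two conditions can differ, but for almost every coefficient matrix with a given zero pattern they tolerate exactly the same number of outliers. Our main result is that, for sparse random coefficients, they fail at the same outlier level as identifiability itself. Suppose each of $N\ge3$ components is active with probability $\theta\le1/10$, with uniform Dirichlet weights. As the sample grows, the number of outliers per inlier that trimmed VolMin withstands tends to
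$$\frac{\theta(1-\theta)}{1-(1-\theta)^N}\Big(1-\frac{\theta}{N-1}\Big)^{N-2}.$$
This threshold does not vanish as $N$ grows. For $\theta>1/10$ we determine it up to an absolute constant factor. The proof rests on a sharp Grünbaum-type inequality for the faces of a simplex.

## 1 Introduction

In hyperspectral unmixing and topic modeling, each data vector is a convex combination of a few unknown basis vectors. *Volume minimization* (VolMin) estimates these vectors as the vertices of the smallest simplex enclosing the data. Its attraction is that no basis vector needs to appear among the data as a "pure pixel".

Two sufficient conditions for the identifiability of VolMin are in common use: the conic condition of Fu *et al.* [2] and the purity condition of Lin *et al.* [3]. The main theorem of [1] (Theorem 3 there) asserts that they are equivalent. The purity condition is indeed equivalent to the sufficiently scattered condition of Huang *et al.* [4]; see [1, Appendix A] and [6, Section 2.2.2]. The conic condition, however, is a relaxation of it, as Gillis and Luce remark [5]. More recently, Barbarino *et al.* [6] proved stability under small bounded noise, given a margin in the purity condition.

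These results leave two questions open. The first is how much is lost by using the sufficient conditions in place of identifiability itself. The second concerns outliers, one of which can ruin VolMin. Robust algorithms were proposed in [1, 7] without recovery guarantees, and guarantees such as that of [8] require pure pixels. We know of no earlier exact outlier threshold for VolMin.

**Contributions.** We measure each condition by the number of inliers that must be deleted to destroy it. For identifiability itself, this number determines exactly how many outliers a trimmed VolMin criterion withstands.

We first show that the two sufficient conditions have the same tolerance outside a set of measure zero. The case of no deletions is a corrected form of the theorem in [1].

We then prove the main result. In a sparse Dirichlet model, both sufficient conditions, identifiability, and a classical *necessary* condition all have the same tolerance to first order, and we compute it. The exact formula is proved for activation probabilities up to $1/10$. Above that value, our bounds match up to a constant factor.

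*Notation:* $\mathbf 1$ is the all-one vector, $e_i$ is the $i$th coordinate vector, and $\|\cdot\|$ is the Euclidean norm. The convex and conic hulls of the columns of $S$ are $\operatorname{conv}(S)$ and $\operatorname{cone}(S)$. The unit simplex is $\Delta=\{s\in\mathbb R^N: s\ge0,\ \mathbf 1^Ts=1\}$. Throughout, $N\ge3$.

## 2 The VolMin Criterion and Identifiability

### 2.1 Background

The inliers follow the model
$$x[\ell]=As[\ell],\qquad s[\ell]\in\Delta,\qquad \ell=1,\dots,L,$$
where $A\in\mathbb R^{M\times N}$ has full column rank. Write $S=[s[1],\dots,s[L]]$ and $\operatorname{vol}(B)=\det(B^TB)$. The VolMin problem is
$$\min_{B\in\mathbb R^{M\times N}}\ \operatorname{vol}(B)\quad\text{s.t.}\quad x[\ell]\in\operatorname{conv}(B)\ \text{ for all }\ell. \tag{1}$$

### 2.2 Identifiability of VolMin

**Definition 1.** $S$ has property **(V)**, VolMin identifiability, if the minimizers of (1) are exactly the column permutations of $A$.

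Let
$$\mathcal C=\{s:\mathbf 1^Ts\ge\sqrt{N-1}\,\|s\|\},\qquad \mathcal R(r)=\{s\in\Delta:\|s\|\le r\}.$$
(In [1], the factor $\sqrt{N-1}$ is misprinted as its reciprocal.) The two known results are as follows.

**Theorem 1** [2]. *Property (V) follows from the conic condition* **(C)**: *i) $\mathcal C\subseteq\operatorname{cone}(S)$, and ii) every orthogonal $Q$ with $\operatorname{cone}(S)\subseteq\operatorname{cone}(Q)$ is a permutation matrix.*

**Theorem 2** [3]. *Property (V) follows from the purity condition* **(P)**: *$\mathcal R(r)\subseteq\operatorname{conv}(S)$ for some $r>1/\sqrt{N-1}$.*

We also use the necessary condition **(K)** of Klee [9]: $\operatorname{conv}(S)$ contains every facet centroid $(\mathbf 1-e_i)/(N-1)$.

**Example 1.** Let the columns of $S$ be the vertices of $\{s\in\Delta:s_1\le2/N\}$. Then (C) holds and (P) fails, as verified in Appendix A. Thus Theorem 3 of [1] is false as stated for every $N\ge3$. The failing step is the "$\Leftarrow$" part of its Lemma 3.

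**Definition 2.** For $\mathrm X\in\{\mathrm{P,C,V,K}\}$, the *tolerance* $d_{\mathrm X}(S)$ is the least number of columns whose deletion leaves a matrix without property (X). The empty matrix has none of the four properties.

In this language, [1] asserts that $d_{\mathrm P}>0$ if and only if $d_{\mathrm C}>0$. Put
$$\mathcal Y=\{y\in\mathbb R^N:\ \mathbf 1^Ty\le\|y\|,\ y\text{ has a negative entry}\}.$$

**Theorem 3.** *For every $S$,*
$$\min_{y\in\mathcal Y}\#\{\ell:y^Ts[\ell]<0\}=d_{\mathrm P}\le d_{\mathrm C}\le d_{\mathrm V}\le d_{\mathrm K}. \tag{2}$$
*Moreover, fix a face of $\Delta$ for each column. Then $d_{\mathrm P}=d_{\mathrm C}$ for Lebesgue-almost every $S$ in the product of these faces.*

The proof is in Appendix A. The left side of (2) is a halfspace depth in the sense of Tukey [10].

## 3 Robust VolMin via Trimming

### 3.1 The Trimmed Criterion

Suppose that an adversary who knows $A$ and $S$ adds at most $k$ arbitrary vectors of $\mathbb R^M$ to the data. By analogy with Rousseeuw's minimum-volume ellipsoid [11], consider
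$$\min_{B\in\mathbb R^{M\times N}}\ \operatorname{vol}(B)\quad\text{s.t.}\quad\text{at most $k$ data vectors lie outside }\operatorname{conv}(B). \tag{3}$$

**Proposition 1.** *The minimizers of (3) are exactly the column permutations of $A$, for every choice of the outliers, if and only if $k<d_{\mathrm V}(S)$.*

*Proof.* The matrix $A$ is feasible, and any feasible $B$ encloses all but at most $k$ inliers. If $k<d_{\mathrm V}$, the enclosed inliers have property (V). Hence $\operatorname{vol}(B)>\operatorname{vol}(A)$ unless $B$ is a column permutation of $A$.

If $k\ge d_{\mathrm V}$, some $B$ that is not a column permutation of $A$ encloses all but at most $k$ inliers and has $\operatorname{vol}(B)\le\operatorname{vol}(A)$. Placing the outliers in $\operatorname{conv}(B)$ makes $B$ feasible. ∎

### 3.2 The Exact Threshold

Let $v\in\mathbb R^N$ have independent entries, each equal to $0$ with probability $1-\theta$ and standard exponential otherwise. In the *sparse Dirichlet model*, the columns of $S$ are independent copies of $v/\mathbf 1^Tv$, conditioned on $v\ne0$. Given its support, a column is uniform on the corresponding face of $\Delta$. This is the model tested in [5], with a random instead of a fixed support size. Define
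$$\delta_N(\theta)=\frac{\theta(1-\theta)}{1-(1-\theta)^N}\Big(1-\frac{\theta}{N-1}\Big)^{N-2}.$$

**Theorem 4 (main result).** *There is an absolute constant $c$ with the following property. Let $N\ge3$, $0<\theta\le1/10$, $\tau>0$ and $\varepsilon=c\sqrt{(N+\tau)/L}$. In the sparse Dirichlet model, with probability at least $1-2e^{-\tau}$,*
$$(\delta_N(\theta)-\varepsilon)L\ \le\ d_{\mathrm P}=d_{\mathrm C}\le d_{\mathrm V}\le d_{\mathrm K}\ \le\ (\delta_N(\theta)+\varepsilon)L. \tag{4}$$
*For $1/10<\theta<1$, the same holds with $\delta_N(\theta)$ on the left replaced by $(1-\theta)e^{-3\theta}/10$.*

For $\theta\le1/10$, criterion (3) therefore recovers $A$ exactly whenever $k<(\delta_N-\varepsilon)L$. It can be made to fail whenever $k\ge(\delta_N+\varepsilon)L$.

The core of Theorem 4 is the following inequality.

**Theorem 5.** *For $N\ge3$ and $0<\theta\le1/10$,*
$$\inf_{y\in\mathcal Y}\mathbb P(y^Tv<0)=\theta(1-\theta)\Big(1-\frac{\theta}{N-1}\Big)^{N-2}.$$
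*For $1/10<\theta<1$, the infimum is at least $(1-\theta)e^{-3\theta}/10$.*

The proofs of Theorems 4 and 5 are in Appendices B and C. Grünbaum's inequality [12], and the depth computations of [13] for distributions on the simplex, concern hyperplanes through the center. Theorem 5 covers every hyperplane that meets the inscribed ball, apart from the facet hyperplanes. Its measure charges faces of all dimensions and is not log-concave.

To prove it, we integrate along the curve on which a Laplace transform is real. This curve is the *spine* studied by Kwaśnicki [14], and Tang [15] used such a contour to bound sections of the simplex. The integral formula and the estimates along the curve are proved here.

**Remark 1.** By (4), no sufficient condition for (V) can improve on (P) or (C) to first order in this model when $\theta\le1/10$.

**Remark 2.** We have $\delta_N(\theta)\ge\theta(1-\theta)e^{-\theta}$ for all $N$. In contrast, the pure-pixel condition can always be destroyed by at most $L/N$ deletions. For $\theta=0.1$, the limiting tolerances per inlier are:

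| $N$ | 3 | 10 | 30 | 100 |
|---|---|---|---|---|
| VolMin: $\delta_N(\theta)$ | 0.315 | 0.126 | 0.085 | 0.082 |
| Pure pixels: $\theta(1-\theta)^{N-1}/(1-(1-\theta)^N)$ | 0.299 | 0.059 | 0.0049 | $3\times10^{-6}$ |

**Remark 3.** The upper and lower bounds in (4) survive the addition of any number of arbitrary inliers with all coefficients positive. Such columns cannot decrease the left side of (2), and they play no part in (K).

## 4 Conclusion

The two standard sufficient conditions for VolMin are generically equivalent at every outlier level. For sparse Dirichlet coefficients with $\theta\le1/10$, they are also necessary to first order, and the common threshold is explicit. Whether the exact formula holds for all $\theta$ remains open. The results concern noiseless inliers and global minimizers of (3), and do not provide an efficient algorithm.

## Appendix

### A. Proof of Theorem 3 and Example 1

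The cone $\mathcal C$ is generated by the inscribed ball $\mathcal B=\mathcal R(1/\sqrt{N-1})$ of $\Delta$. This ball has center $\mathbf 1/N$ and radius $1/\sqrt{N(N-1)}$, so
$$\min_{s\in\mathcal B}y^Ts=\frac{\mathbf 1^Ty}{N}-\sqrt{\frac{\|y\|^2-(\mathbf 1^Ty)^2/N}{N(N-1)}}. \tag{5}$$
This minimum has the same sign as $\mathbf 1^Ty-\|y\|$.

The next lemma is the known equivalence of (P) with the condition of [4]. We include a short proof.

**Lemma 1.** *(P) holds if and only if no $y\in\mathcal Y$ satisfies $y^TS\ge0$.*

*Proof.* Assume (P) with radius $r$, and suppose $y\in\mathcal Y$ satisfies $y^TS\ge0$. Then $y^Ts\ge0$ on $\mathcal R(r)$. By (5), $y^Ts_0=0$ at some $s_0\in\mathcal B$. The set $\mathcal R(r)$ is a neighborhood of $s_0$ in $\Delta$. Thus $s_0$ is a local, hence global, minimizer of $y^Ts$ on $\Delta$. This gives $y\ge0$, a contradiction.

Conversely, write $\operatorname{cone}(S)=\{s:y_j^Ts\ge0,\ j=1,\dots,m\}$ and suppose that no $y_j$ lies in $\mathcal Y$. Each $y_j$ is then either nonnegative or, by (5), strictly positive on $\mathcal B$. All $m$ inequalities therefore hold on $\mathcal R(r)$ for $r$ slightly above $1/\sqrt{N-1}$. ∎

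Applying Lemma 1 to submatrices gives the equality in (2). The inequalities in (2) follow from Steps 1–3.

*Step 1: (P) implies (C).* Part i) is immediate. Let $Q$ be orthogonal with $\operatorname{cone}(S)\subseteq\operatorname{cone}(Q)$, so that $Q^TS\ge0$. By i) and (5), its columns satisfy $\mathbf 1^Tq_j\ge1$. Since $\sum_j(\mathbf 1^Tq_j)^2=N$, we get
$$\mathbf 1^Tq_j=\|q_j\|=1\quad\text{for all }j. \tag{6}$$
Lemma 1 forces $q_j\ge0$, so $Q$ is a permutation matrix.

*Step 2: (C) implies (V).* We recall the argument of [2]. If $B$ is feasible for (1), then $\operatorname{rank}S=N$ gives $A=BQ$ with $QS\ge0$ and $\mathbf 1^TQ=\mathbf 1^T$. For the rows $q_j$ of $Q$, Hadamard's inequality, (5) and the AM–GM inequality give
$$|\det Q|\le\prod_j\|q_j\|\le\prod_j\mathbf 1^Tq_j\le1.$$
Hence $\operatorname{vol}(B)\ge\operatorname{vol}(A)$. Equality makes $Q$ orthogonal, and then ii) makes it a permutation matrix.

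*Step 3: (V) implies (K).* If (K) fails, Farkas' lemma gives $i$ and $y$ with $y^TS\ge0$ and $\sum_{j\ne i}y_j<0$. Put $Q=I+\epsilon(e_iy^T-\operatorname{Diag}(y))$. For small $\epsilon>0$ we have $QS\ge0$, $\mathbf 1^TQ=\mathbf 1^T$ and $\det Q=\prod_{j\ne i}(1-\epsilon y_j)>1$. Then $AQ^{-1}$ is feasible and has smaller volume than $A$.

*Step 4: generic equality.* Suppose a submatrix $S'$ satisfies (C) but not (P). By the second half of the proof of Lemma 1, some facet normal $y$ of $\operatorname{cone}(S')$ lies in $\mathcal Y$. By i) and (5), $\mathbf 1^Ty=\|y\|$. Hence $\sum_{i<j}y_iy_j=0$, and $y$ has entries of both signs.

Up to scale, $y$ is the vector of signed maximal minors of $N-1$ columns of $S'$. So $\sum_{i<j}y_iy_j$ is a polynomial in the entries of those columns, homogeneous in each column, which vanishes at $S$.

Multiplying row $i$ by $t_i>0$ preserves the supports and replaces $y$ by a nonzero multiple of $(y_i/t_i)_i$. Since $y$ has at least two nonzero entries, $\sum_{i<j}y_iy_j/(t_it_j)$ is not identically zero. The polynomial is therefore nonzero on the product of faces, and $S$ lies in its zero set, which is null. There are finitely many choices of $N-1$ columns, so Theorem 3 follows. ∎

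*Verification of Example 1.* Let $y=\frac2N\mathbf 1-e_1$, so that $\operatorname{cone}(S)=\{s\ge0:y^Ts\ge0\}$. We have $\mathbf 1^Ty=\|y\|=1$ and $y_1<0$. Thus (P) fails by Lemma 1, and i) holds by (5).

For $Q$ as in ii), each column lies in the dual cone, which is generated by $e_1,\dots,e_N,y$. Equation (6) used only i). It shows that each column is a convex combination of these unit vectors and has norm one, so it equals one of them. Since $y$ is orthogonal to no $e_i$, the matrix $Q$ is a permutation matrix. ∎

### B. Proof of Theorem 4

We use the Vapnik–Chervonenkis inequality [16, Section 3]. For a class of VC dimension at most $N$ and $L$ i.i.d. samples, with probability at least $1-e^{-\tau}$, all empirical frequencies are within $c\sqrt{(N+\tau)/L}$ of their probabilities.

Apply this to the halfspaces $\{s:y^Ts<0\}$. Their probabilities are $\mathbb P(y^Tv<0)/(1-(1-\theta)^N)$, so Theorems 3 and 5 give the lower bounds. Theorem 3 also gives $d_{\mathrm P}=d_{\mathrm C}$ almost surely.

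For the upper bound, let $z=(0,-1,\frac1{N-2},\dots,\frac1{N-2})^T$. Delete every column with $s_1=0$ and $z^Ts\le0$. The centroid $(\mathbf 1-e_1)/(N-1)$ is orthogonal to $z$, and only columns with $s_1=0$ can occur in a convex combination representing it. All remaining such columns have $z^Ts>0$, so (K) fails.

Ties $z^Tv=0$ with $v_1=0$ and $v\ne0$ have probability zero. A column is therefore deleted with probability
$$\frac{(1-\theta)\,\theta\,\big(\mathbb E\,e^{-v_3/(N-2)}\big)^{N-2}}{1-(1-\theta)^N}=\delta_N(\theta).$$
Hoeffding's inequality completes the proof. ∎

### C. Proof of Theorem 5

Put
$$n=N-1,\qquad \kappa=1-\theta,\qquad \mu=\kappa(1-\theta/n)^{n-1},\qquad \eta=\min\{\theta,1/10\}.$$
Note that $\mu\ge\kappa e^{-\theta}$. With $z$ as in Appendix B, the vectors $Te_1+z$ lie in $\mathcal Y$, and their probabilities tend to $\theta\mu$ as $T\to\infty$. It remains to prove the lower bounds.

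After scaling and reindexing, write $y=(-1,y_1,\dots,y_n)$ and $v=(v_0,\dots,v_n)$, where
$$y_j\ge-1,\qquad \sum_jy_j\le1+\Big(1+\sum_jy_j^2\Big)^{1/2}. \tag{7}$$
Sums and products run over $j=1,\dots,n$ unless stated otherwise. If all $y_j$ vanish, the probability is $\theta$, so assume they do not.

Let $W=\sum_jy_jv_j$. Set $\psi(w)=1$ for $w<0$ and $\psi(w)=\eta e^{-w}$ for $w\ge0$. Conditioning on $W$ gives
$$\mathbb P(y^Tv<0)=\mathbb P(v_0>W)\ge\mathbb E\,\psi(W). \tag{8}$$
Define
$$\varphi(x)=\kappa+\frac{\theta}{1+x},\qquad \Phi(t)=\prod_j\varphi(y_jt).$$
The rational function $\Phi$ equals $\mathbb E\,e^{-tW}$ for imaginary $t$, and $\Phi(\infty)<1=\Phi(0)$.

#### Step 1: A bound on the real axis

**Lemma 2.** *If $x_1,\dots,x_n>-1$ and $\sum x_j\le1+(1+\sum x_j^2)^{1/2}$, then $\prod\varphi(x_j)\ge\mu$.*

*Proof.* We begin with a classical two-point moment reduction. Let $m=n-1$, and let $\bar x$ and $\sigma^2=\frac1n\sum(x_j-\bar x)^2$ be the mean and variance of the $x_j$. Put $a=\bar x+\sigma\sqrt m$ and $b=\bar x-\sigma/\sqrt m$. The vector $(a,b,\dots,b)$ has the same sum and sum of squares as $x$.

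By Cauchy–Schwarz, every $x_j\le a$. Also $b>-1$. This is clear if $\sigma=0$, and otherwise it follows from
$$m(a-b)(1+b)=\sum_j(a-x_j)(1+x_j)>0.$$

The function $f(x)=-\log\varphi(x)=\int_\kappa^1\frac{x\,du}{1+ux}$ has $f'''>0$ on $(-1,\infty)$. If $\sigma>0$, let $p$ be the quadratic matching $f(a)$, $f(b)$ and $f'(b)$. The Hermite remainder formula gives $f\le p$ on $(-1,a]$. Hence $\sum f(x_j)\le\sum p(x_j)=f(a)+mf(b)$. If $\sigma=0$, the two ends are equal.

It suffices to prove $\varphi(a)\varphi(b)^m\ge\kappa\,\varphi(1/m)^m=\mu$. This is immediate if $b\le1/m$, because $\varphi$ is decreasing and exceeds $\kappa$.

Otherwise $\beta=mb>1$. Squaring the constraint $a+\beta-1\le(1+a^2+\beta b)^{1/2}$ gives
$$a(\beta-1)\le\beta-\beta^2/2+\beta b/2.$$
Using $a\ge b$, we obtain $(b+\beta)(\beta-2)\le0$, so $\beta\le2$. Consequently
$$(1+a)(\beta-1)\le1-(2-\beta)^2/2+\beta b/2\le1+b.$$
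Since $\varphi(b)\ge\varphi(a)$,
$$m\log\frac{\varphi(1/m)}{\varphi(b)}\le\frac{m\theta(\beta-1)}{n(1+b)\varphi(b)}\le\frac{\theta}{(1+a)\varphi(a)}=1-\frac{\kappa}{\varphi(a)}\le\log\frac{\varphi(a)}{\kappa}.\qquad∎$$

#### Step 2: An integral formula with a nonnegative kernel

We work in the closed upper half-plane, with arguments in $[0,\pi]$. Let $Z=\{-1/(uy_j):y_j\ne0,\ \kappa\le u\le1\}$. For $t\notin Z$, define
$$J(t)=\sum_j\int_\kappa^1\frac{y_j\,du}{|1+uy_jt|^2}.$$
Then $\Phi=e^{-\lambda}$, where
$$\lambda(t)=\sum_j\int_\kappa^1\frac{y_jt\,du}{1+uy_jt}=tJ(t)+\sum_j\int_\kappa^1\frac{uy_j^2|t|^2\,du}{|1+uy_jt|^2}. \tag{9}$$
For $t\neq0,1$, define also
$$H(t)=\eta+\frac{\arg t-\eta\arg(t-1)}{\pi}\ \ge0.$$
This kernel equals $1$ on $(-\infty,0)$, $0$ on $(0,1)$, and $\eta$ on $(1,\infty)$.

**Lemma 3.** *There is a continuous curve $\zeta(\rho)$, $\rho\ge0$, with $|\zeta(\rho)|=\rho$, which avoids $Z$ and satisfies $J=0$ at its nonreal points. Along it, $\Phi$ is real and decreases strictly from $1$ to $\Phi(\infty)$. Moreover,*
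$$\mathbb E\,\psi(W)=\eta\,\Phi(\infty)+\int_\zeta H\,(-d\Phi). \tag{10}$$

*Proof.* Write $t=\rho e^{i\omega}$. For $0<\omega<\pi$,
$$\partial_\omega J=\sum_j\int_\kappa^1\frac{2uy_j^2\rho\sin\omega}{|1+uy_jt|^4}\,du>0.$$
By Fatou's lemma, $J$ extends continuously to $Z$, with value $-\infty$ at its positive points and $+\infty$ at its negative points.

Let $\zeta(\rho)$ be the unique zero of $J$ on the half-circle of radius $\rho$, if there is one. Otherwise let $\zeta(\rho)=\rho$ if $J>0$ on the half-circle, and $\zeta(\rho)=-\rho$ if $J<0$ on it. Strict monotonicity in $\omega$ makes $\zeta$ continuous. The signs of the infinite values show that it avoids $Z$. By (9), $\lambda$ is real on $\zeta$.

On the real axis outside $Z$ we have $\lambda'=J$. Real zeros of $J$ are thus critical points of $\Phi$, and there are finitely many. Away from these, $\zeta$ is $C^1$: either it stays locally on the axis, or the implicit function theorem applies.

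At such regular points with $\rho>0$, we have $\operatorname{Re}(t\lambda'(t))>0$. At real points this quantity equals $tJ(t)$. At nonreal points it equals $\partial_\omega\operatorname{Im}\lambda=\operatorname{Im}(t)\,\partial_\omega J$. Along $\zeta$, the differential $d\lambda=t\lambda'(t)(d\rho/\rho+i\,d\omega)$ is real, so
$$d\rho/\rho=\operatorname{Re}\big(1/(t\lambda'(t))\big)\,d\lambda.$$
Hence $\lambda$ increases strictly along $\zeta$.

To prove (10), expand $\Phi-\Phi(\infty)$ in partial fractions. It is a real linear combination of functions $G(t)=(1+y_jt)^{-\nu}$, with $y_j\ne0$ and integers $\nu\ge1$. Each $G$ is the transform of $y_j\Gamma_\nu$, where $\Gamma_\nu$ is a standard gamma variable of shape $\nu$. By uniqueness of Fourier transforms, the law of $W$ is the same combination of these laws, plus an atom of mass $\Phi(\infty)$ at $0$.

Let $F(t)=i\eta+(\log t-\eta\log(t-1))/\pi$, so that $\operatorname{Im}F=H$. The function $FG'$ is analytic in the open upper half-plane and is $O(|t|^{-2}\log|t|)$ at infinity. Apart from the pole $-1/y_j$, it has only logarithmic singularities. Its primitive therefore extends continuously to $\infty$ and to all real points other than that pole.

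We may thus replace $\zeta$ by the real half-line from $0$ that avoids the pole. This gives
$$\operatorname{Im}\int_\zeta F\,(-dG)=\begin{cases}\eta\,G(1),&y_j>0,\\ 1,&y_j<0.\end{cases}$$
In both cases the value is $\mathbb E\,\psi(y_j\Gamma_\nu)$. Summing, and using that $d\Phi$ is real along $\zeta$, yields (10). ∎

#### Step 3: A bound off the real axis

**Lemma 4.** *Let $\operatorname{Im}t>0$, $J(t)=0$ and $\arg t<\frac1{10}\arg(t-1)$. Then $\Phi(t)\ge\kappa e^{-3\theta}$. If $\theta\le1/10$, then $\Phi(t)\ge\kappa e^{-8\theta/9}$.*

*Proof.* **Normalization.** Put $\omega=\arg t$, $\chi=\arg(t-1)-\omega$, $h=\tan\omega$ and $r_0=|t|/\cos\omega$. We have $\omega<\pi/10$ and $9\omega<\chi<\pi$. The law of sines in the triangle $0,1,t$ gives $r_0=1+h\cot\chi$. There are two cases.

- Case I: $\chi<\pi/2$. Then $\tan\chi\ge9h$, so $r_0\le r:=10/9$. Also $h^2\le\tan^2(\pi/18)<1/32$.
- Case II: $\chi\ge\pi/2$. Then $r_0\le r:=1$. Also $h^2\le\tan^2(\pi/10)<1/9$.

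Define
$$x_j=r_0y_j,\qquad D(\xi)=(1+\xi)^2+h^2,\qquad w_j(u)=\frac{ux_j^2}{D(ux_j)}.$$
All integrals below are with respect to $u\in[\kappa,1]$. Since $t=r_0/(1-ih)$, we have $|1+uy_jt|^2=D(ux_j)/(1+h^2)$. The equation $J(t)=0$ and (9) become
$$\sum_j\int\frac{x_j}{D(ux_j)}=0,\qquad \lambda(t)=\sum_j\int w_j. \tag{11}$$
In particular, the largest $x_j$ is positive. Call it $x_1=a$, and put $R=r+a$.

**The basic inequality.** By (7), every $x_j$ lies in $[-r,a]$, and $\sum x_j\le r+(r^2+\sum x_j^2)^{1/2}$. Applying $\sqrt U\le R/2+U/(2R)$ gives
$$\sum_{j\ge2}\Big(x_j-\frac{x_j^2}{2R}\Big)\le r+\frac{r^2}{R}. \tag{12}$$
Define the concave function
$$g(\xi)=2+\xi-\frac{D(\xi)}{(1+\kappa)R}.$$
Since $D(\xi)-(1+h^2)=\xi(2+\xi)$ and $\int u=\theta(1+\kappa)/2$,
$$\int w_j\,g(ux_j)=\theta\Big(x_j-\frac{x_j^2}{2R}\Big)-(1+h^2)\int\frac{x_j}{D(ux_j)}.$$
Summing over $j\ge2$ and using (11) and (12), we obtain
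$$\sum_{j\ge2}\int w_j\,g(ux_j)\ \le\ \theta\Big(r+\frac{r^2}{R}\Big)+(1+h^2)\int\frac{a}{D(ua)}. \tag{13}$$
Now $r^2/R\le r-\frac{a}{1+a}$, and
$$\int\frac a{D(ua)}\le\int\frac a{(1+ua)^2}=\frac{\theta a}{(1+a)(1+\kappa a)}\le\frac{\theta a}{1+a}.$$
So the right side of (13) is at most $\theta(2r+h^2)<2.26\,\theta$.

**General $\theta$.** Using $R\ge r$ and $R\ge1+a$,
$$g(-r)\ge2-r-\frac{(r-1)^2+h^2}{r}>0.84,\qquad g(a)\ge1+\frac{\kappa-1/9}{1+\kappa}\ge\frac89. \tag{14}$$
By concavity, $g\ge0.84$ on $[-r,a]$. Thus (13) gives $\sum_{j\ge2}\int w_j\le3\theta$. Also $\int w_1\le\int1/u=\log(1/\kappa)$. This proves the first claim.

**The range $\theta\le1/10$.** Choose $q$ and $b$ from the table. Its last three columns are lower bounds. The first of them uses $(1+\kappa)R\ge1.9r$. The other two follow by evaluating $\xi^2/D(\xi)$ at the right endpoint of the interval, where $|\xi|$ is smallest and $|1+\xi|$ is largest.

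| Case | $q$ | $b$ | $g(-b)$ | $\xi^2/D(\xi)$ on $[-b,-0.9b]$ | $\xi^2/D(\xi)$ on $[-r,-b]$ |
|---|---|---|---|---|---|
| I | $5/4$ | $2/3$ | $1.26$ | $1.88$ | $3.1$ |
| II | $9/8$ | $3/4$ | $1.15$ | $2.10$ | $3.2$ |

Since $\kappa\ge0.9$, (14) gives $g(a)>5/4$. By concavity, $g\ge q$ on $[-b,a]$. Together with the table and $g\ge0.84$, this shows that
$$g(\xi)\,\xi^2/D(\xi)\ge2.35\quad\text{on }[-r,-0.9b].$$

Suppose some $x_j<-b$. Then $ux_j\in[-r,-0.9b]$ for all $u\in[\kappa,1]$. Since $ux_j^2\ge(ux_j)^2$, this index alone contributes at least $2.35\,\theta$ to the left side of (13). The other terms are nonnegative, so this contradicts the bound $2.26\,\theta$.

Hence $g(ux_j)\ge q$ for all $j$ and $u$. From (11) and (13),
$$q\,\lambda(t)\le\theta\Big(r+\frac{r^2}{R}\Big)+\int\frac{(1+h^2)a+qua^2}{D(ua)}.$$
In both cases $q\ge1+h^2$, $q\ge r^2$ and $r=8q/9$. Thus $r^2/R\le q/(1+a)$, and the integrand is at most
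$$\frac{qa}{1+ua}=\frac qu-\frac{q}{u(1+ua)}\le\frac qu-\frac q{1+a}.$$
The terms involving $a$ cancel, leaving $\lambda(t)\le8\theta/9+\log(1/\kappa)$. ∎

#### Step 4: Completion of the proof

Let $0<m_0\le1$, and suppose that $\Phi\ge m_0$ at every point of $\zeta$ where $H<\eta$. Then $H\ge\eta$ on the part of $\zeta$ where $\Phi<m_0$. Since $H\ge0$, (8) and (10) give
$$\mathbb P(y^Tv<0)\ge\eta\,\Phi(\infty)+\eta\max\{m_0-\Phi(\infty),0\}\ge\eta\,m_0. \tag{15}$$
A point $t$ of $\zeta$ with $H(t)<\eta$ is of one of two kinds.

- It lies in $(0,1)$. Then by (7) the numbers $x_j=ty_j$ satisfy the hypotheses of Lemma 2, so $\Phi(t)\ge\mu$.
- It is nonreal. Then it satisfies the hypotheses of Lemma 4.

If $\theta>1/10$, take $m_0=\kappa e^{-3\theta}\le\mu$ in (15). This proves the second assertion of the theorem.

If $\theta\le1/10$ and $N\ge10$, then $\mu\le\kappa e^{-\theta(n-1)/n}\le\kappa e^{-8\theta/9}$. So (15) applies with $m_0=\mu$ and gives the bound $\theta\mu$.

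Finally, let $\theta\le1/10$ and $N\le9$. If $y$ has exactly one negative entry, then $W\ge0$, and the probability equals $\theta\,\Phi(1)\ge\theta\mu$ by Lemma 2. Otherwise fix two negative entries of $y$. We have $y^Tv<0$ whenever $v$ is nonzero and supported on these two coordinates. That event has probability
$$\kappa^{N-2}(1-\kappa^2)\ge\theta\kappa\cdot0.9^6\cdot1.9>\theta\kappa\ge\theta\mu.\qquad∎$$
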